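\documentclass[a4paper,12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\mP}{\mathcal{P}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\oraclep}{\mathcal{O}_{\mP}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{A Short Dual Proof of Linear Convergence for the\\
Conditional Gradient Algorithm of Garber and Hazan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many polytopes come with a fast routine for minimizing linear functions but no
comparably fast routine for projections. Garber and Hazan showed that one call
to such a routine per iteration suffices to minimize a smooth and strongly
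convex function at a linear rate. The hard part of their theorem is to show
that a greedy transfer of weight between vertices does at least as well, on a
given linear objective, as every nearby feasible point.

We prove this in a few lines, by taking a basic optimal dual solution of the
linear problem and capping its multipliers at a threshold. The theorem follows
for the same algorithm, for every polytope, and with the same constants. The
only outside result used is linear programming duality. The argument also gives
the main inequality in the analysis of away-step methods.
\end{abstract}

\section{Introduction}

A first-order method for a constrained problem must keep its iterates feasible.
Projected gradient descent does so by solving a quadratic program at every
step. The conditional gradient method \cite{FW} solves a linear program
instead, which over path, matching or matroid polytopes is a classical
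combinatorial task. The price is an error of order $1/t$ after $t$ steps, even
when the objective is strongly convex.

Garber and Hazan \cite{GH} removed this price for polytopes. Their algorithm
stores its iterate $x$ as a convex combination of vertices. Given the gradient
$c$, it forms a point $p$ by moving a small amount of weight from the stored
vertices on which $c$ is largest to a vertex on which $c$ is smallest, and then
it steps towards $p$. Linear convergence follows from a short induction once
one knows that
\begin{equation}\label{eq:goal}
c\cdot p\le c\cdot y\qquad\text{for every feasible $y$ near $x$.}
\end{equation}
The difficulty lies in \eqref{eq:goal}. The original proof shows that each such
$y$ has a vertex decomposition close to that of $x$, and that $p$ is optimal
among all points with such a decomposition.

The contribution of this paper is a proof of \eqref{eq:goal} that never
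decomposes $y$. We write down one affine function, which certifies
\eqref{eq:goal} for all $y$ at once. Duality expresses the objective, up to a
constant, as a nonnegative combination of at most $n$ constraint slacks, and
our function is this combination with its coefficients capped. The two short
lemmas of Section~\ref{sec:poly} replace Lemmas~4--8 of \cite{GH}.
Table~\ref{tab} compares the argument with earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{2.9cm}|p{7.9cm}|p{3.9cm}|}
\hline
Analysis & Steps beyond the usual descent estimate & Result\\ \hline
Garber and Hazan \cite{GH} &
Extremal decomposition of $y$; perturbation argument; passage to a basis of
tight constraints; norm estimate; optimality of the greedy rule &
Theorem~\ref{thm:main}\\ \hline
Lacoste-Julien and Jaggi \cite{LJ} &
Repeated projection onto lower-dimensional faces; count of drop steps &
Away-step rate via the pyramidal width\\ \hline
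Pe\~na and Rodr\'{\i}guez \cite{PR}, with \cite{WPP,PW} &
Auxiliary primal--dual pair; complementary slackness; separation of a face from
the other vertices; norm estimate; count of drop steps &
Away-step rate via the facial distance\\ \hline
This paper & Capping a basic dual solution; norm estimate &
Theorem~\ref{thm:main}\\ \hline
\end{tabular}
\caption{Proofs of linear convergence over a general polytope with one linear
optimization step per iteration.}\label{tab}
\end{table}

\subsection{Related work}

\paragraph*{Local linear optimization and weight transfer}
Both algorithms below, the notion of a local linear optimization oracle, the
statement of Theorem~\ref{thm:main} and the induction in Lemma~\ref{lem:conv}
are due to Garber and Hazan \cite{GH}. So is the use of linearly independent
constraints to obtain the factor $\sqrt n\psi$. What is new here is the proof
that their oracle is correct. Their decomposition argument has been refined to
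obtain rates that depend on the sparsity of the solution \cite{GM,G20,G26},
under further assumptions or with a stronger oracle. These refinements,
including the most recent one, still invoke the perturbation lemma of
\cite{GH}. We do not address such rates.

\paragraph*{Away steps and duality}
Lacoste-Julien and Jaggi \cite{LJ} proved global linear convergence of the
away-step method in terms of the pyramidal width. Beck and Shtern \cite{BS}
gave an analysis based on duality, with a rate that also depends on the number
of stored vertices. Pe\~na and Rodr\'{\i}guez \cite{PR} used duality to show
that the pyramidal width is the least distance from a proper face to the convex
hull of the remaining vertices. Wirth, Pe\~na and Pokutta \cite{WPP} and Pe\~na
and Wirth \cite{PW} bound this distance in terms of the constraints. These
analyses concern other algorithms. They rest on an inequality for the single
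worst stored vertex (Corollary~\ref{cor:pair} below), whereas \eqref{eq:goal}
involves the weights of many vertices. See \cite{Survey} for an overview.

The closest precursor of our function is the sum of normalized facet normals in
\cite[Theorem~4.1]{PW}, which corresponds to the case where every multiplier
reaches the cap. Capping the coefficients of an inequality at its right-hand
side is familiar from integer programming as coefficient reduction \cite{CJP}.
Identity \eqref{eq:threshold} below is the usual threshold formula for the
fractional knapsack problem. We are not aware of an earlier use of capped dual
multipliers in the analysis of conditional gradient methods.

\subsection{Paper Structure}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:results}
summarizes the results. Section~\ref{sec:offline} states the main theorem and
reduces it to the correctness of a local oracle, which is proved in
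Section~\ref{sec:llo}. Section~\ref{sec:away} treats away steps, and
Section~\ref{sec:lower} shows that the constant in the oracle is sharp. The
last two sections are not needed for the main theorem.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral
norm of a matrix. Throughout,
\[
\mP=\{u\in\reals^n \mid A_1u=b_1,\ A_2u\le b_2\}
\]
is a polytope with more than one point. The rows $a_1,\dots,a_m$ of $A_2$ have
unit norm, and $s_j(u)=b_2(j)-a_j\cdot u$ is the \emph{slack} of the $j$th
inequality. The \emph{linear optimization oracle} $\oraclep(c)$ returns a
vertex minimizing $c\cdot u$ over $\mP$. The parameters of $\mP$ are those of
\cite{GH}:
\begin{itemize}
\item $D$ is the diameter of $\mP$;
\item $\xi$ is the least positive value of $s_j(v)$, over all $j$ and all
vertices $v$;
\item $\psi$ is the largest norm of a matrix made of
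$\operatorname{rank}(A_2)$ linearly independent rows of $A_2$;
\item $\mu=\psi D/\xi$.
\end{itemize}
We abbreviate $\kappa=\sqrt n\,\psi/\xi$, so that $\kappa D=\sqrt n\mu$.
Any linearly independent set of rows $\{a_j\}_{j\in J}$ has at most $n$ members
and extends to a maximal one. Hence, for real coefficients $\omega_j$,
\begin{equation}\label{eq:norm}
|\omega_j|\le M\ \text{ for all } j\in J\qquad\Longrightarrow\qquad
\Big\Vert\sum_{j\in J}\omega_ja_j\Big\Vert\le\psi\sqrt n\,M .
\end{equation}
Also $\mu\ge1$. Indeed $\psi\ge 1$, and for distinct vertices $v,v'$ some
inequality is tight at $v$ but not at $v'$, which gives
$\xi\le s_j(v')-s_j(v)\le D$.

\begin{definition}
A differentiable function $f$ is $\sigma$-strongly convex and $\beta$-smooth on
$\mP$, where $\sigma>0$, if for all $x,y\in\mP$,
\[
\frac\sigma2\norm{y-x}^2\le f(y)-f(x)-\nabla f(x)\cdot(y-x)
\le\frac\beta2\norm{y-x}^2 .
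\]
\end{definition}

Necessarily $\sigma\le\beta$. The minimizer $x^*$ of $f$ over $\mP$ satisfies
$\nabla f(x^*)\cdot(x-x^*)\ge0$ for $x\in\mP$, and therefore
\begin{equation}\label{eq:growth}
\frac\sigma2\norm{x-x^*}^2\le f(x)-f(x^*)\qquad\text{for all }x\in\mP.
\end{equation}

\subsection{Local Linear Optimization Oracles}

The classical method steps towards a vertex, which may stay far from the
iterate even when the iterate is close to $x^*$. The following notion asks for
a nearby target that is just as useful.

\begin{definition}[\cite{GH}]\label{def:lloo}
A local linear optimization oracle (LLOO) with parameter $\rho\ge1$ receives
$x\in\mP$, $r\ge0$ and $c\in\reals^n$, and returns $p=\mA(x,r,c)\in\mP$ with
\begin{enumerate}
\item $c\cdot p\le c\cdot y$ for every $y\in\mP$ with $\norm{y-x}\le r$;
\item $\norm{p-x}\le\rho r$.
\end{enumerate}
\end{definition}

\subsection{Linear Programming Duality}

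We use the textbook fact that a linear program with a finite optimum has a
basic optimal dual solution \cite[Chapter~7]{Schrijver}.

\begin{fact}\label{fact:lp}
If $\gamma=\max\{d\cdot u\mid Bu\le h\}$ is finite, then there is $w\ge0$ with
$B^{\top}w=d$ and $h\cdot w=\gamma$, such that the rows of $B$ indexed by the
support of $w$ are linearly independent.
\end{fact}

In other words, $\gamma-d\cdot u=w\cdot(h-Bu)$ for all $u$. Apply this to
$\mP$ with $d=-c$, writing each equation as two inequalities, whose slacks
vanish on $\mP$. If $v^*$ minimizes $c\cdot u$ over $\mP$, we obtain
\begin{equation}\label{eq:dual}
c\cdot(u-v^*)=\sum_{j\in J}w_js_j(u)\qquad\text{for all }u\in\mP,
\end{equation}
where $w_j\ge0$ and the rows $\{a_j\}_{j\in J}$ are linearly independent. The
multipliers $w_j$ appear only in the analysis and are never computed.

\section{Our Results}\label{sec:results}

\paragraph*{Linear convergence}
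We reprove the main theorem of \cite{GH}: after $t$ gradient evaluations and
$t$ calls to $\oraclep$, the error of their algorithm is at most
$C\exp(-\sigma t/(4\beta n\mu^2))$, where $C$ bounds the initial error.

\paragraph*{The local oracle}
We show that their greedy rule is an LLOO with parameter $\sqrt n\mu$ for every
input, and not only along the run of the algorithm. The online, stochastic and
non-smooth algorithms of \cite{GH} use the rule as a black box, so the new
proof can be substituted there as well.

\paragraph*{Away steps}
The same capped function gives a direct proof that the pyramidal width of $\mP$
is at least $\xi/(\sqrt n\psi)$.

\section{Linear Convergence over Polytopes}\label{sec:offline}

Let $f$ be $\sigma$-strongly convex and $\beta$-smooth on $\mP$, with minimizer
$x^*$. The algorithm of Garber and Hazan is as follows.

\begin{algorithm}[H]
\caption{Conditional gradient with a local oracle \cite[Algorithm~2]{GH}}
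\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: an LLOO $\mA$ with parameter $\rho$, a vertex $x_1$, a bound
$C\ge f(x_1)-f(x^*)$
\STATE $\alpha\gets\sigma/(2\beta\rho^2)$
\FOR{$t=1,2,\dots$}
\STATE $C_t\gets Ce^{-\alpha(t-1)/2}$, \quad $r_t\gets\sqrt{2C_t/\sigma}$
\STATE $p_t\gets\mA(x_t,r_t,\nabla f(x_t))$
\STATE $x_{t+1}\gets x_t+\alpha(p_t-x_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~2]{GH}}]\label{thm:main}
Run Algorithm~\ref{alg:main} with Algorithm~\ref{alg:llo} as its oracle and
$\rho=\sqrt n\mu$. For every $t\ge1$ we have $x_{t+1}\in\mP$ and
\[
f(x_{t+1})-f(x^*)\le C\exp\Big(-\frac{\sigma}{4\beta n\mu^2}\,t\Big).
\]
The first $t$ iterations use $t$ calls to $\oraclep$ and $t$ evaluations of
$\nabla f$.
\end{theorem}

The theorem combines Lemma~\ref{lem:conv}, which holds for any LLOO, with
Lemma~\ref{lem:oracle}, which shows that Algorithm~\ref{alg:llo} is one. The
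oracle calls are counted in Section~\ref{sec:maintain}. The first lemma is the
induction of \cite{GH}, included to keep the paper self-contained.

\begin{lemma}\label{lem:conv}
For all $t\ge1$, the iterates of Algorithm~\ref{alg:main} satisfy $x_t\in\mP$
and $h_t:=f(x_t)-f(x^*)\le C_t$.
\end{lemma}

\begin{proof}
The claim holds for $t=1$. Assume it for $t$. Since $0<\alpha\le1/2$ and
$p_t\in\mP$, we have $x_{t+1}\in\mP$. By \eqref{eq:growth},
$\norm{x_t-x^*}\le r_t$. The first property of the oracle and convexity then
give
\[
\nabla f(x_t)\cdot(p_t-x_t)\le\nabla f(x_t)\cdot(x^*-x_t)\le-h_t .
\]
By smoothness and the second property of the oracle,
\[
h_{t+1}\le(1-\alpha)h_t+\frac\beta2\alpha^2\rho^2r_t^2
=(1-\alpha)h_t+\frac\alpha2C_t
\le\Big(1-\frac\alpha2\Big)C_t\le C_{t+1}.\qedhere
\]
\end{proof}

\section{A Dual Analysis of the Local Linear Optimization Oracle}
\label{sec:llo}

We first illustrate the idea on the simplex. The proof for general polytopes
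does not depend on this illustration.

\subsection{The Case of the Simplex}

On the probability simplex we may subtract a constant from the entries of $c$
and assume that the smallest is $0$. Suppose $\Delta=\sqrt n\,r\in(0,1)$. Form
$p$ from $x$ by moving weight $\Delta$ from the most expensive coordinates to a
coordinate of cost $0$. Let $\theta$ be the cost of the last coordinate that
gives up weight, and cap the costs by setting $\bar c_j=\min\{c_j,\theta\}$.

In capped costs, each unit of moved weight was worth exactly $\theta$, and the
weight left behind keeps its true cost. So for a feasible $y$ within distance
$r$ of $x$,
\[
c\cdot p+\theta\Delta=\bar c\cdot x\le\bar c\cdot y+\norm{\bar c}\,r
\le c\cdot y+\theta\Delta .
\]
On a general polytope, the slacks take the place of the coordinates and the
multipliers in \eqref{eq:dual} take the place of the costs.

\subsection{The Case of an Arbitrary Polytope}\label{sec:poly}

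The oracle receives $x$ as an explicit convex combination of vertices.

\begin{algorithm}[H]
\caption{Greedy weight transfer \cite[Algorithm~4]{GH}}\label{alg:llo}
\begin{algorithmic}[1]
\STATE Input: a convex combination of vertices $x=\sum_{i=1}^N\lambda_iv_i$, a
radius $r\ge0$, $c\in\reals^n$
\STATE $\Delta\gets\min\{\kappa r,1\}$
\STATE Relabel so that $c\cdot v_1\ge c\cdot v_2\ge\dots\ge c\cdot v_N$
\STATE Let $k\ge1$ be the first index with
$\lambda_1+\dots+\lambda_k\ge\Delta$
\STATE $\Delta_i\gets\lambda_i$ for $i<k$, \quad
$\Delta_k\gets\Delta-\sum_{i<k}\lambda_i$, \quad $\Delta_i\gets0$ for $i>k$
\STATE $v^*\gets\oraclep(c)$
\RETURN $p\gets\sum_{i=1}^N(\lambda_i-\Delta_i)v_i+\Delta v^*$
\end{algorithmic}
\end{algorithm}

Fix $c$ and $v^*=\oraclep(c)$, and put $\ell(u)=c\cdot(u-v^*)$. This function
is affine, is nonnegative on $\mP$, and vanishes at $v^*$. The next lemma
provides the analogue of $\bar c$.

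\begin{lemma}[Capping]\label{lem:cap}
For every $\theta\ge0$ there is an affine function $g$ such that
\begin{enumerate}
\item[(a)] $g(u)\le\ell(u)$ for every $u\in\mP$;
\item[(b)] $g(v)\ge\min\{\ell(v),\theta\}$ for every vertex $v$;
\item[(c)] $\norm{\nabla g}\le\kappa\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ell=\sum_{j\in J}w_js_j$ on $\mP$ as in \eqref{eq:dual}, and define
\[
g(u)=\sum_{j\in J}\min\{w_j,\theta/\xi\}\,s_j(u).
\]
Slacks are nonnegative on $\mP$, which gives (a). Inequality \eqref{eq:norm}
with $M=\theta/\xi$ gives (c). For (b), suppose that some $j\in J$ has
$w_j>\theta/\xi$ and $s_j(v)>0$. Then $s_j(v)\ge\xi$, so this term alone
contributes at least $\theta$ to $g(v)$. If there is no such $j$, then $g(v)$
and $\ell(v)$ agree term by term.
\end{proof}

\begin{lemma}\label{lem:oracle}
Algorithm~\ref{alg:llo} is an LLOO with parameter $\rho=\sqrt n\mu$.
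\end{lemma}

\begin{proof}
We have $0\le\Delta_i\le\lambda_i$ and $\sum_i\Delta_i=\Delta$. Hence $p\in\mP$
and
\[
\norm{p-x}=\Big\Vert\sum_i\Delta_i(v^*-v_i)\Big\Vert\le\Delta D
\le\sqrt n\mu\,r .
\]
Let $y\in\mP$ with $\norm{y-x}\le r$. We must show that $\ell(p)\le\ell(y)$. If
$\Delta=1$ then $p=v^*$ and we are done, so assume $\Delta=\kappa r$.

Put $\theta=\ell(v_k)$. Weight is left only on vertices with
$\ell(v_i)\le\theta$, and is removed only from vertices with
$\ell(v_i)\ge\theta$. Therefore
\begin{equation}\label{eq:threshold}
\ell(p)+\theta\Delta
=\sum_i(\lambda_i-\Delta_i)\ell(v_i)+\sum_i\Delta_i\theta
=\sum_i\lambda_i\min\{\ell(v_i),\theta\}.
\end{equation}
With $g$ from Lemma~\ref{lem:cap}, it follows that
\[
\ell(p)+\theta\Delta
\overset{\text{(b)}}{\le}\sum_i\lambda_ig(v_i)=g(x)
\overset{\text{(c)}}{\le}g(y)+\kappa\theta r
\overset{\text{(a)}}{\le}\ell(y)+\theta\Delta .\qedhere
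\]
\end{proof}

\subsubsection{Maintaining the decomposition}\label{sec:maintain}

The point $x_1$ is a vertex, and if $x_t=\sum_i\lambda_iv_i$ then
\[
x_{t+1}=\sum_i(\lambda_i-\alpha\Delta_i)v_i+\alpha\Delta v^*
\]
is again an explicit convex combination of vertices. So the input required by
Algorithm~\ref{alg:llo} is always at hand, and each iteration uses one gradient
and one call to $\oraclep$. Lemmas~\ref{lem:conv} and~\ref{lem:oracle} give
\[
f(x_{t+1})-f(x^*)\le Ce^{-\alpha t/2},\qquad
\frac\alpha2=\frac{\sigma}{4\beta n\mu^2}.
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Application to Away-Step Methods}\label{sec:away}

The analyses in \cite{LJ,BS,PR} need a lower bound on the gap between the worst
stored vertex and the best vertex of $\mP$. Raising the threshold $\theta$ to
the worst stored vertex gives such a bound.

\begin{corollary}\label{cor:pair}
Let $x$ lie in the convex hull of a set $S$ of vertices. For all $y\in\mP$ and
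$c\in\reals^n$, with $v^*=\oraclep(c)$,
\[
c\cdot(x-y)\le\kappa\,\norm{x-y}\,\max_{v\in S}\,c\cdot(v-v^*).
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:cap} with $\theta=\max_{v\in S}\ell(v)$. By (b),
$g\ge\ell$ on $S$ and hence at $x$. By (a) and (c),
$\ell(x)-\ell(y)\le g(x)-g(y)\le\kappa\theta\norm{x-y}$.
\end{proof}

By Eq.~(1) and Theorem~2 of \cite{PR}, this says that the pyramidal width of
$\mP$ is at least $1/\kappa$. Bounds of this kind are known \cite{G20,WPP,PW};
only the derivation is new.

\section{Lower Bound}\label{sec:lower}

The constant $\kappa$ in Algorithm~\ref{alg:llo} cannot be reduced in general,
as an example from \cite[Section~2.1]{G26} shows. The cube $[0,1]^n$ has
$\psi=\xi=1$, so $\kappa=\sqrt n$. Let $x=\frac1n\sum_ie_i$ with this
decomposition, where $e_i$ are the standard basis vectors. Take
$c=(1,\dots,1)$ and $r=1/\sqrt n$. The point $y=0$ is feasible and lies at
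distance $r$ from $x$. If $\kappa$ were replaced by a smaller constant, the
algorithm would move weight $\Delta<1$ to $v^*=0$ and return a point with
$c\cdot p=1-\Delta>c\cdot y$, violating Definition~\ref{def:lloo}.

\end{document}
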